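# Bounding Maximum Subgroup Discrepancy via a Single Subgroup

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias audits are run on samples, while their conclusions concern populations. For the Maximum Subgroup Discrepancy (MSD), the two are linked by the sample complexity theorem of Němeček, Kozdoba, Kryvoviaz, Pevný and Mareček, which bounds the true distance by the empirical one plus an error term. Its proof invokes uniform concentration over exponentially many subgroups.

In this note, we prove the theorem by following a single subgroup, fixed before the data are drawn. The proof is self-contained and takes a few lines, using only convexity and Markov's inequality. It also gives more: the number of protected attributes disappears from the error term.

## 1 Introduction

An auditor asked to certify a dataset or a model has to show that no protected subgroup is badly over- or under-represented. The MSD distance of Němeček et al. [9] makes this precise, as the largest difference between the weights that two distributions give to one subgroup. Since the auditor sees only samples, the certificate needs a bound on the sampling error.

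The main theorem of [9] supplies such a bound. Its proof has three steps: (1) bounding the error by two suprema over all subgroups, (2) applying a uniform concentration theorem to each supremum, and (3) counting the subgroups. However, the theorem asserts only that the empirical MSD is *not much too small*. To show that a maximum is large, it is enough to exhibit one large entry.

Starting from this observation, we **(i)** prove the theorem from first principles, with no uniform concentration and no counting, and **(ii)** obtain an error term that does not depend on the number of protected attributes. We then **(iii)** show that this number does matter for the opposite inequality. The last point is a complement, and is not used in the proof.

### 1.1 Problem description

Consider distributions $\mu,\nu$ on $\mathbb R^d$ and a set $\mathcal P\subseteq[d]$ of binary protected attributes. The data consist of an i.i.d. sample $X_1,\dots,X_{N_1}$ from $\mu$ and an i.i.d. sample $X'_1,\dots,X'_{N_2}$ from $\nu$. The two samples need not be independent of each other. Write $\hat\mu,\hat\nu$ for their empirical distributions, and put $N=\min(N_1,N_2)$.

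Our target is Theorem 3.1 of [9]: for every $\delta>0$, the inequality

$$
\mathrm{MSD}(\mu,\nu;\mathcal P)\le \mathrm{MSD}(\hat\mu,\hat\nu;\mathcal P)+4\sqrt{\frac{2|\mathcal P|+\log\frac2\delta}{2N}} \tag{1}
$$

fails with probability at most $2\delta$. The claim is vacuous for $\delta\ge\frac12$, so we take $0<\delta<\frac12$ throughout.

Section 2 reviews the earlier proof and the origins of the ideas used here. Section 3 recalls the definition of MSD and contains the proofs, and Section 4 concludes.

## 2 Background and Related work

**Table 1.** Ingredients of the two proofs.

| | Němeček et al. [9] | This note (Section 3.1) |
|---|---|---|
| Subgroups controlled | all | one |
| Tails per subgroup and sample | two | one |
| Concentration | cited uniform bound [8, Thm. 2.13] | derived in place |
| Count of subgroups | needed | not needed |
| Error term | $4\sqrt{(2\lvert\mathcal P\rvert+\log(2/\delta))/(2N)}$ | $4\sqrt{\log(1/\delta)/(2N)}$ |

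### 2.1 Subgroup Fairness and Uniform Convergence

Kearns et al. [6] studied the auditing of large families of subgroups, with sample bounds based on uniform convergence. The proof of (1) in [9] follows the same route. The result it cites, [8, Theorem 2.13], rests on Hoeffding's inequality and a union bound over the family. A later paper [10] relates MSD to the fairness measure of [6] and quotes the sample complexity from [9]. We know of no other proof of (1) in the literature. Table 1 compares that proof with the present one.

### 2.2 Optimal Values of Sampled Problems

Evaluating a sampled objective at the *population* optimizer is a classical device. It explains why sampled optimal values are optimistic in expectation; see Mak, Morton and Wood [7], and van Hasselt [4] for maxima of sample means. It also underlies intersection-union tests [2].

The closest finite-sample statement we know is due to Guigues, Juditsky and Nemirovski [3, Proposition 1, inequality (5)]. They give a dimension-free, one-sided bound on the optimal value of a convex stochastic program. We claim no novelty for the device. Our contribution is to observe that it proves (1) in full, and strengthens it.

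### 2.3 Tail Bounds

The exponential moment calculation below is the standard one of Hoeffding [5] and Azuma [1]. Only its easiest case, that of variables in a symmetric interval, is needed to reach the constant in (1). We write it out, so none of the cited results is an input to our proofs.

## 3 Maximum Subgroup Discrepancy

We use the terminology of [9]. There are $2|\mathcal P|$ *literals*, namely the functions $x\mapsto x_p$ and $x\mapsto 1-x_p$ for $p\in\mathcal P$. A *subgroup* is a set $S$ of literals, and its *term* is the $\{0,1\}$-valued product $\chi_S=\prod_{s\in S}s$. Writing $\mu(f)=\int f\,d\mu$, the distance is

$$
\mathrm{MSD}(\mu,\nu;\mathcal P)=\max_{S}\,\bigl|\mu(\chi_S)-\nu(\chi_S)\bigr|. \tag{2}
$$

The maximum is attained, since there are finitely many subgroups.

### 3.1 Sample Complexity

**Theorem 3.1.** *In the setting of Section 1.1, with probability at least $1-2\delta$,*

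$$
\mathrm{MSD}(\mu,\nu;\mathcal P)\le \mathrm{MSD}(\hat\mu,\hat\nu;\mathcal P)+4\sqrt{\frac{\log\frac1\delta}{2N}}. \tag{3}
$$

*In particular, (1) holds with at least this probability, since $\log\frac1\delta\le 2|\mathcal P|+\log\frac2\delta$.*

In words, $8\varepsilon^{-2}\log(1/\delta)$ samples from each distribution protect the auditor against underestimating the bias by more than $\varepsilon$, however many attributes are protected.

*Proof.* Put $t=\sqrt{2\log(1/\delta)/N}$, so that the error term in (3) equals $2t$. Let $f$ be a term attaining the maximum in (2). By the symmetry between $\mu$ and $\nu$, we may assume that $\mathrm{MSD}(\mu,\nu;\mathcal P)=\mu(f)-\nu(f)$. The empirical MSD is at least $\hat\mu(f)-\hat\nu(f)$, so

$$
\mathrm{MSD}(\mu,\nu;\mathcal P)-\mathrm{MSD}(\hat\mu,\hat\nu;\mathcal P)\le\bigl[\mu(f)-\hat\mu(f)\bigr]+\bigl[\hat\nu(f)-\nu(f)\bigr]. \tag{4}
$$

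Since $f$ does not depend on the samples, each bracket is an average of $n\ge N$ independent mean-zero variables $Z_i\in[-1,1]$. These are $\mu(f)-f(X_i)$ for the first bracket and $f(X_i')-\nu(f)$ for the second.

By convexity, $e^{tz}\le\cosh t+z\sinh t$ on $[-1,1]$. Hence $\mathbb E\,e^{tZ_i}\le\cosh t\le e^{t^2/2}$, where the last step compares power series using $(2k)!\ge2^kk!$. Markov's inequality and independence now give

$$
\mathbb P\Bigl(\frac1n\sum_{i=1}^nZ_i>t\Bigr)\le e^{-nt^2}\prod_{i=1}^n\mathbb E\,e^{tZ_i}\le e^{-nt^2/2}\le e^{-Nt^2/2}. \tag{5}
$$

The right-hand side equals $\delta$. Thus, with probability at least $1-2\delta$, both brackets in (4) are at most $t$. $\qquad\blacksquare$

### 3.2 The Opposite Inequality

The proof of (1) is complete. Although the theorem of [9] is stated in one direction, the uniform argument given there also bounds *over*estimation. The tail bound (5) recovers this by-product with the same constants. Here we use the same union bound as [8, 9].

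**Proposition 3.2.** *With probability at least $1-2\delta$,*

$$
\bigl|\mathrm{MSD}(\mu,\nu;\mathcal P)-\mathrm{MSD}(\hat\mu,\hat\nu;\mathcal P)\bigr|\le4\sqrt{\frac{2|\mathcal P|+\log\frac2\delta}{2N}}.
$$

*Proof.* The derivation of (5) is valid for every $t>0$. Choose $t$ so that the claimed bound equals $2t$, which gives $e^{-Nt^2/2}=\frac\delta2e^{-2|\mathcal P|}$. Apply (5) to both samples, both signs, and all $4^{|\mathcal P|}$ sets of literals. The total failure probability is at most $2\delta(4/e^2)^{|\mathcal P|}\le2\delta$. Outside the failure event, replacing $\mu,\nu$ by $\hat\mu,\hat\nu$ changes every entry of the maximum in (2) by at most $2t$. It therefore changes the maximum by at most $2t$. $\qquad\blacksquare$

In this direction, the dependence on $|\mathcal P|$ cannot be removed. The example below uses the standard set of points shattered by conjunctions.

**Proposition 3.3.** *For every nonempty $\mathcal P$, there are distributions $\mu=\nu$ such that, for two independent samples of size $N$,*

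$$
\mathbb E\,\mathrm{MSD}(\hat\mu,\hat\nu;\mathcal P)\ge1-\frac N{|\mathcal P|}.
$$

In words, when $N\le|\mathcal P|/2$, identical populations can appear to be at distance at least $\frac12$ on average.

*Proof.* Let $\mu=\nu$ set one uniformly chosen protected attribute to $0$ and all other coordinates to $1$. Let $J\subseteq\mathcal P$ be the set of attributes that vanish on some $X'_i$, so that $|J|\le N$. The term $g(x)=\prod_{p\in J}x_p$ satisfies $\hat\nu(g)=0$ and $\mu(g)=1-|J|/|\mathcal P|$. Hence the empirical MSD is at least $\hat\mu(g)$. Given the second sample, $\hat\mu(g)$ has expectation $\mu(g)\ge1-N/|\mathcal P|$. $\qquad\blacksquare$

## 4 Conclusion

We derived the sample complexity theorem of [9] from one subgroup and one elementary tail bound, and obtained a smaller error term along the way. The argument also separates the two errors an audit can make. Additional protected attributes can make the empirical MSD report bias that is absent. They do not weaken the guarantee against overlooking bias that is present.
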